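# On a Sign Argument for Maximum Likelihood Estimation in Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the geometric characterization of the extended Maximum Likelihood Estimate (MLE) in Rinaldo (2006). For any integer design matrix, each polyhedron of non-negative tables with prescribed margins meets the toric variety of the model in exactly one point. This point lies in the relative interior of the polyhedron, is the extended MLE, and depends continuously on the margins. The proof rests on one observation about the signs of the difference of two points of the variety. That observation replaces the separate arguments normally used for uniqueness, for continuity at the boundary, and for identifying the variety with the closure of the model. It also yields Lipschitz continuity. We then derive the extended exponential family directly under general conditional Poisson sampling.

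## 1 Introduction

When a contingency table has empty cells, the likelihood of a log-linear model may have no maximum among the positive cell mean vectors. The usual remedy is to adjoin limits of such vectors to the model. One must then say which vectors have been adjoined, whether the estimate now exists and is unique, and whether it varies continuously with the data.

The study of these questions goes back to Birch (1963) and Haberman (1974), and, for general exponential families, to Barndorff-Nielsen (1978) and Brown (1986). Rinaldo (2006, Theorem 5.8 and Lemma 7.3) combines the answers in one result: the extended model is the non-negative part of a toric variety, the design matrix maps it homeomorphically onto the marginal cone, and the extended MLE is its only point with the observed margins. We regard this as the main theorem of that paper.

The shortest proofs we know of are assembled from separate pieces. Existence and uniqueness in the closure of the model come from optimizing the likelihood or the entropy (Lauritzen, 1996; Pachter and Sturmfels, 2005). The closure is identified with the variety by showing, through Farkas' lemma or polytope theory, that solutions of the binomial equations have facial supports (Geiger et al., 2006; Rauh et al., 2011). Continuity follows from compactness when the margins determine the grand total, and needs a further argument otherwise (see Pir and Sottile, 2022). The recent short proof for polytopes by Bihan (2026) treats the interior first and then uses induction over the faces.

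In this article we keep only the existence step, which we take from Lauritzen (1996, Chapter 4). Uniqueness, the identification of the closure, and continuity then all follow from one inequality, proved by comparing two monomials. The comparison does not distinguish interior from boundary points, or bounded from unbounded polyhedra. Sign conditions are an established tool for proving injectivity at positive points (Müller and Regensburger, 2012; Müller et al., 2019). Our contribution is to apply such a condition to the binomial equations themselves, zeros included, and to use it quantitatively.

Section 2 introduces the geometric objects, and Section 3 states the main theorem and its two lemmas. Section 4, which the main theorem does not use, covers Rinaldo's results for general conditional Poisson sampling. Proofs are collected in Appendix A, and Appendix B relates them to earlier arguments.

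Our notation is as follows. The finite set of cells is $\mathcal I$. We write $(x,y)$ for the Euclidean inner product, $\|x\|$ for its norm, and $\operatorname{ri}$ and $\operatorname{cl}$ for relative interior and closure. Functions, products and inequalities act on vectors coordinatewise, and $u^+$ and $u^-$ are the positive and negative parts of $u$. For $m,x\ge0$ we put $m^x=\prod_i m_i^{x_i}$, with $0^0=1$. For $x\in\mathbb N^{\mathcal I}$ we put $x!=\prod_i x_i!$ and $|x|=\sum_i x_i$.

## 2 Log-Linear Models, Marginal Cones and Toric Varieties

Let $A$ be any $d\times|\mathcal I|$ integer matrix, with columns $a_i$ and row span $\mathcal M$. We assume nothing about its rank or the signs of its entries, and $\mathcal M$ need not contain the constants. The log-linear model is the set of cell mean vectors $\exp\mathcal M=\{\exp(A^\top\theta):\theta\in\mathbb R^d\}$. Up to a constant factor, the Poisson likelihood of a table $x\in\mathbb R^{\mathcal I}_{\ge0}$ is

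$$L_x(m)=\prod_i m_i^{x_i}e^{-m_i},\qquad m\ge 0.$$

The closure of the model and the non-negative *toric variety* are

$$W=\operatorname{cl}(\exp\mathcal M),\qquad V=\{m\ge0:\ m^{u^+}=m^{u^-}\text{ for all }u\in\ker A\cap\mathbb Z^{\mathcal I}\}.$$

Since $V$ is closed and contains $\exp\mathcal M$, we have $W\subseteq V$. The *marginal cone* and the polyhedron of tables with margins $\xi$ are

$$C=\{Ax:x\ge0\},\qquad P_\xi=\{x\ge0:Ax=\xi\}.$$

Faces are needed only to describe the estimate in the terms used by Rinaldo (2006). Each $\xi\in C$ lies in the relative interior of exactly one face $F$ of $C$. There is a vector $\zeta$ such that $(\zeta,\cdot)\le0$ on $C$, with equality exactly on $F$. The *facial set* $\mathcal F(\xi)=\{i:a_i\in F\}$ equals $\mathcal I$ if and only if $\xi\in\operatorname{ri}(C)$, and it satisfies

$$\mathcal F(\xi)=\bigcup_{x\in P_\xi}\operatorname{supp}(x).\tag{1}$$

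Indeed, if $x\in P_\xi$, then $\sum_i x_i(\zeta,a_i)=0$, so $\operatorname{supp}(x)\subseteq\mathcal F(\xi)$. Conversely, if $a_i\in F$, then $\xi-\varepsilon a_i\in F$ for small $\varepsilon>0$, so some $x\in P_\xi$ has $x_i\ge\varepsilon$.

Rinaldo defines the extended cell mean vector with margins $\xi$ as the vector $m\ge0$ such that

$$Am=\xi,\qquad \operatorname{supp}(m)=\mathcal F(\xi),\qquad \log m_i=(\theta,a_i)\ \text{ on }\mathcal F(\xi)\text{ for some }\theta\in\mathbb R^d.\tag{2}$$

The existence and uniqueness of this vector are part of what we prove.

## 3 Toric Varieties and the Extended MLE

The first lemma says that the margins control distances along the whole variety.

**Lemma 3.1.** *There is a constant $\kappa$, depending only on $A$, such that*

$$\|m-m'\|\le\kappa\,\|Am-Am'\|\qquad\text{for all }m,m'\in V.$$

**Example 3.2.** For independence in a $2\times2$ table, $V$ is given by $m_{11}m_{22}=m_{12}m_{21}$. In passing from one point of $V$ to another, one cannot raise both diagonal entries and lower both off-diagonal entries, whether or not some entries are zero. Up to a global sign, every nonzero change that preserves the margins has exactly this pattern. The proof of Lemma 3.1 is the same remark for a general matrix. ■

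The second lemma is the classical existence step.

**Lemma 3.3.** *For each $x\ge0$, the function $L_x$ attains its maximum over $W$. Every maximizer $m$ satisfies $Am=Ax$ and $\operatorname{supp}(x)\subseteq\operatorname{supp}(m)$.*

Thus $A$ is injective on $V$, while the subset $W$ is already mapped onto $C$. The two sets must therefore coincide, and we arrive at the main theorem.

**Theorem 3.4.** *Let $A$ be any integer matrix.*

**i.** *For each $\xi\in C$, the set $P_\xi\cap V$ consists of a single point $m_\xi$, and $m_\xi\in\operatorname{ri}(P_\xi)$.*

**ii.** *$V=W=\{m_\xi\}_{\xi\in C}$, and $\xi\mapsto m_\xi$ is a Lipschitz homeomorphism of $C$ onto $V$, with inverse $m\mapsto Am$.*

**iii.** *The point $m_\xi$ is the unique solution of (2).*

**iv.** *For each table $n\ge0$, the unique maximizer of $L_n$ over $V$ is $m_{An}$, and $L_n(m_{An})=\sup_{\exp\mathcal M}L_n$. This supremum is attained in $\exp\mathcal M$ if and only if $An\in\operatorname{ri}(C)$.*

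Parts **i** to **iii** contain Theorem 5.8 and Lemma 7.3 of Rinaldo (2006). They also contain the closure theorem of Geiger et al. (2006), which Rinaldo uses as an input.

## 4 Extended Exponential Families under Conditional Poisson Sampling

Let $\mathcal N\subseteq\mathcal M$ be a linear subspace with orthogonal projection $\Pi$. Suppose that the observable tables form a non-empty, possibly infinite, set

$$S=\{x\in\mathbb N^{\mathcal I}:\Pi x=c\}.$$

Put $\nu(x)=1/x!$ and $K=\operatorname{conv}(AS)\subseteq C$. We check in Appendix A that $K$ is a polyhedron. For a non-empty face $F$ of $K$ and $\theta\in\mathbb R^d$, define a function on $K$ by

$$p_{F,\theta}(\xi)=\mathbf 1_F(\xi)\,e^{(\theta,\xi)-\psi_F(\theta)},\qquad \psi_F(\theta)=\log\sum_{x\in S:\,Ax\in F}\nu(x)e^{(\theta,Ax)}.$$

The series converges for all $\theta$, so $\psi_F$ is smooth. We identify each such function $p$ with the distribution giving probability $\nu(x)p(Ax)$ to the table $x\in S$.

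These distributions form the *extended family* $\mathcal E$, and those with $F=K$ form the ordinary family $\mathcal E_0$. Write $\Lambda(p)$ for the mean of $Ax$ under $p$, so that $\Lambda(p_{F,\theta})=\nabla\psi_F(\theta)$. Write $D$ for the Kullback–Leibler divergence.

**Theorem 4.1.** *For every conditional Poisson scheme, the following hold.*

**i.** *For each $\xi\in K$ there is exactly one $p_\xi\in\mathcal E$ with $\Lambda(p_\xi)=\xi$. It belongs to $\mathcal E_0$ if and only if $\xi\in\operatorname{ri}(K)$.*

**ii.** *The unique maximizer of $p\mapsto p(\xi)$ over $\mathcal E$ is $p_\xi$, and $p_\xi(\xi)=\sup_{p\in\mathcal E_0}p(\xi)$. In particular, every $n\in S$ has the unique extended MLE $p_{An}$, which satisfies the moment equations.*

**iii.** *If $\xi_k\to\xi$ in $K$, then $p_{\xi_k}\to p_\xi$ pointwise and in total variation, and $D(p_\xi\|p_{\xi_k})\to0$. The family $\mathcal E$ is the closure of $\mathcal E_0$ both in total variation and in this reverse information sense.*

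By Theorem 3.4, $K$ is homeomorphic to $\{m_\xi\}_{\xi\in K}$, so the family may equally be indexed by the vectors $m_\xi$. This gives Theorems 4.5, 4.9, 4.10 and 4.12 of Rinaldo (2006).

A scheme is *proper* if no cell is zero in every table of $S$. Call it *integral* if $\operatorname{conv}(S)=\{x\ge0:\Pi x=c\}$. Poisson and product-multinomial schemes have both properties.

**Corollary 4.2.** *The MLE of $n\in S$ exists in $\mathcal E_0$ if and only if $An\in\operatorname{ri}(K)$, and it is then unique. For a proper integral scheme, this condition is equivalent to $An\in\operatorname{ri}(C)$.*

Two vectors $\mu,\mu'\in\mathcal M$ of log cell means give the same member of $\mathcal E_0$ exactly when $(\mu-\mu',x)$ is constant on $S$. Rinaldo assumes that no nonzero vector of $\mathcal M\cap\mathcal N^\perp$ has constant inner product with the tables in $S$. Under that assumption, the projection of the estimated $\mu$ onto $\mathcal M\cap\mathcal N^\perp$ is unique as well.

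Theorem 3.5 and Corollary 3.10 of Rinaldo (2006) state the existence criterion without integrality, in terms of $A\{x\ge0:\Pi x=c\}$ and of $C$. In that generality they are false, as the next example shows. The hypothesis was added by Fienberg and Rinaldo (2012, condition (A2)).

**Example 4.3.** Let $A$ be the $2\times2$ identity matrix and impose $2x_1+3x_2=11$. Then $S=\{(1,3),(4,1)\}$, and the scheme is proper and satisfies Rinaldo's assumption. The table $n=(1,3)$ lies in the relative interior both of $C$ and of $\{x\ge0:2x_1+3x_2=11\}$. However, its probability under $\mathcal E_0$ has supremum $1$, which is not attained. ■

## 5 Conclusions

The geometric description of the extended MLE follows from two facts. The likelihood has a maximum on the closure of the model, and two points of the toric variety cannot differ in the sign pattern of a nonzero kernel vector. Together they give the homeomorphism with the marginal cone without entropy, convex duality, the inverse function theorem or any analysis of faces. The facial description is read off afterwards. General sampling constraints are handled by the same maximization, with a domination bound to control infinite sample spaces.

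## 6 Appendix A

**Proof of Lemma 3.1.** Given $m,m'\in V$, let $Q$ be the closed cone of vectors $u$ such that

$$u_i\ge0\ \text{ if }m_i>m_i',\qquad u_i\le0\ \text{ if }m_i<m_i',\qquad u_i=0\ \text{ if }m_i=m_i'.$$

Then $m-m'\in Q$. Suppose that $Q\cap\ker A$ contains a vector $u\neq0$. This cone is defined by linear equations and inequalities with integer coefficients, so we may take $u$ to be integral. Then

$$m^{u^+}(m')^{u^-}=\prod_{u_i\ne0}\max(m_i,m_i')^{|u_i|}\;>\;\prod_{u_i\ne0}\min(m_i,m_i')^{|u_i|}=m^{u^-}(m')^{u^+}.$$

But the two ends are equal, because $m,m'\in V$. Hence $Q\cap\ker A=\{0\}$.

By compactness of the set of unit vectors in $Q$, there is a constant $\kappa_Q$ with $\|u\|\le\kappa_Q\|Au\|$ on $Q$. At most $3^{|\mathcal I|}$ cones $Q$ occur, and we let $\kappa$ be the largest of their constants. ■

**Proof of Lemma 3.3.** Each factor $t^{x_i}e^{-t}$ of $L_x$ is continuous and bounded on $[0,\infty)$ and tends to $0$ at infinity. So $L_x$ is continuous and tends to $0$ at infinity. Being positive on $\exp\mathcal M$, it attains a positive maximum on the closed set $W$.

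Let $m$ be a maximizer. Then $m^x>0$, that is, $\operatorname{supp}(x)\subseteq\operatorname{supp}(m)$. Multiplication by $\exp(A^\top\theta)$ preserves $\exp\mathcal M$ and hence $W$. Therefore

$$\theta\mapsto\log L_x\big(m\exp(A^\top\theta)\big)=\log m^x+(\theta,Ax)-\sum_i m_ie^{(\theta,a_i)}$$

is maximal at $\theta=0$, where its gradient $Ax-Am$ must vanish. ■

**Proof of Theorem 3.4.** Let $\xi\in C$. By Lemma 3.3, $P_\xi$ contains a point of $W\subseteq V$, and by Lemma 3.1 it contains no other point of $V$. Call this point $m_\xi$. Every $m\in V$ equals $m_{Am}$, so $V=W$. The Lipschitz bound is Lemma 3.1. This proves **ii**.

For every $x\in P_\xi$, Lemma 3.3 now shows that $m_\xi$ is the only maximizer of $L_x$ over $V$, and that $\operatorname{supp}(x)\subseteq\operatorname{supp}(m_\xi)$. So each inequality $x_i\ge0$ that is tight at $m_\xi$ is tight on all of $P_\xi$. This means that $m_\xi\in\operatorname{ri}(P_\xi)$, proving **i**.

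The same inclusion and (1) give $\operatorname{supp}(m_\xi)=\mathcal F(\xi)$. Let $A'$ be the submatrix of $A$ with columns in $\mathcal F(\xi)$. Taking logarithms in the equations of $V$ shows that $(\log m_{\xi,i})_{i\in\mathcal F(\xi)}$ is orthogonal to the integer vectors of $\ker A'$. These span $\ker A'$, so the vector lies in the row span of $A'$, and $m_\xi$ solves (2). Conversely, with $\zeta$ as in Section 2, any solution of (2) equals $\lim_{t\to\infty}\exp(A^\top(\theta+t\zeta))$. It thus lies in $P_\xi\cap W=\{m_\xi\}$. This proves **iii**.

The first claim of **iv** was shown above, and the second follows from the continuity of $L_n$. The supremum is attained in $\exp\mathcal M$ exactly when $m_{An}\in\exp\mathcal M$. By **iii**, this happens exactly when $\mathcal F(An)=\mathcal I$. ■

This completes the proof of the main theorem. The remaining proofs concern Section 4.

**Proof of Theorem 4.1.** Dickson's lemma (Dickson, 1913) states that every subset of $\mathbb N^{\mathcal I}$ has finitely many coordinatewise minimal elements. Let $B$ be the set of minimal elements of $S$, and $H$ that of $(\mathbb N^{\mathcal I}\cap\mathcal N^\perp)\setminus\{0\}$. By repeated subtraction, each $x\in S$ is an element of $B$ plus at most $|x|$ elements of $H$, with repetitions allowed. Also $S+H\subseteq S$. Hence $K=\operatorname{conv}(AB)+\operatorname{cone}(AH)$ is a polyhedron.

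A function $p:K\to[0,\infty)$ with $\sum_{x\in S}\nu(x)p(Ax)=1$ belongs to $\mathcal E$ if and only if

$$p\Big(\sum_j\lambda_j\xi_j\Big)=\prod_jp(\xi_j)^{\lambda_j}\tag{3}$$

for all finite convex combinations of points of $K$. Indeed, (3) says exactly that $\{p>0\}$ is a face and that $\log p$ is affine on it. In particular, $p$ is determined by its values on $AS$. If members of $\mathcal E$ converge pointwise on $AS$, then they converge pointwise on $K$, and the limit satisfies (3).

*Uniqueness.* Let $p\in\mathcal E$ have face $F$ and mean $\xi$. The statistic $Ax$ takes every value in $AS\cap F$ with positive probability, and these values have convex hull $F$. Hence $\xi\in\operatorname{ri}(F)$. If $q\in\mathcal E$ and $q(\xi)>0$, then the face of $q$ contains $F$. So $\log(p/q)$ is affine on $F$, and

$$D(p\|q)=\log p(\xi)-\log q(\xi).\tag{4}$$

Thus $q(\xi)<p(\xi)$ for every $q\ne p$ in $\mathcal E$. In particular, $p$ is determined by $\xi$.

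*Compactness.* The constant $\delta=1/\nu(S)$ belongs to $\mathcal E_0$. Suppose that $\xi_k$ is a bounded sequence in $K$, and that $p_k\in\mathcal E$ satisfy $p_k(\xi_k)\ge\delta$. We claim that, along a subsequence, $p_k$ converges pointwise to some $p\in\mathcal E$ and $\Lambda(p_k)\to\Lambda(p)$.

The intersection of $K$ with a box is a polytope, so all the $\xi_k$ lie in $\operatorname{conv}(AT)$ for one finite set $T\subseteq S$. By (3), after passing to a subsequence, there is a fixed $s\in T$ with $p_k(As)\ge\delta$ for all $k$. Normalization gives $p_k(Ax)\le x!$ on $S$. Choose $R\ge1$ larger than all the numbers $b!$ for $b\in B$ and $(s+h)!/\delta$ for $h\in H$.

For $x\in S$ and $h\in H$, applying (3) in two ways at the point $A(x+h+s)/2$ gives

$$p_k(A(x+h))=p_k(Ax)\,\frac{p_k(A(s+h))}{p_k(As)}\le R\,p_k(Ax).$$

Hence $p_k(Ax)\le R^{1+|x|}$ on $S$, and a diagonal subsequence converges pointwise. Since $\sum_x\nu(x)(1+|x|)R^{|x|}<\infty$, dominated convergence shows that the limit is normalized and that the means converge. This proves the claim.

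*Existence.* Fix $\xi\in K$. Applying the claim to a maximizing sequence shows that $p\mapsto p(\xi)$ has a maximizer $p_{F,\theta}$ in $\mathcal E$. Its value at $\xi$ is at least $\delta$, so $\xi\in F$. Differentiating in $\theta$ gives $\xi=\nabla\psi_F(\theta)$. Together with the uniqueness step, this proves **i** and the first claim of **ii**.

*Continuity.* Let $\xi_k\to\xi$. Since $p_{\xi_k}(\xi_k)\ge\delta$, every subsequence of $p_{\xi_k}$ has a further subsequence converging to a member of $\mathcal E$ with mean $\xi$. So $p_{\xi_k}\to p_\xi$ pointwise. Scheffé's lemma gives convergence in total variation, and (4) gives $D(p_\xi\|p_{\xi_k})\to0$.

Choosing $\xi_k\in\operatorname{ri}(K)$ proves the rest of **ii** and shows that $\mathcal E$ lies in both closures of $\mathcal E_0$. Conversely, a reverse information limit is a total variation limit, by Pinsker's inequality. A total variation limit is a normalized pointwise limit, so it satisfies (3) and belongs to $\mathcal E$. ■

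**Proof of Corollary 4.2.** The first assertion follows from parts **i** and **ii** of Theorem 4.1. For a proper integral scheme, $\operatorname{conv}(S)=\{x\ge0:\Pi x=c\}$ contains a strictly positive vector, so its relative interior is $\{x>0:\Pi x=c\}$. Linear maps commute with taking relative interiors of convex sets (Rockafellar, 1970, Theorem 6.6). Therefore

$$\operatorname{ri}(K)=\{Ax:x>0,\ \Pi x=c\}.$$

Because $\mathcal N\subseteq\mathcal M$, the equation $Ax=An$ already implies $\Pi x=c$. So $An\in\operatorname{ri}(K)$ if and only if $P_{An}$ contains a strictly positive vector. By (1) and the convexity of $P_{An}$, this is equivalent to $\mathcal F(An)=\mathcal I$. ■

## 7 Appendix B

This appendix records how the proofs relate to earlier work.

- **Sign vectors.** Müller and Regensburger (2012) characterize the injectivity of families of generalized polynomial maps by sign vectors. This is the closest precedent for Lemma 3.1, and it concerns positive points. For bijectivity, Müller et al. (2019), who treat more general maps, add Hadamard's inversion theorem and an analysis of properness along rays. In Lemma 3.1, the sign condition itself supplies properness and covers the boundary. Obtaining a uniform constant from finitely many cones is a device familiar from the error bound of Hoffman (1952).

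- **The closure theorem.** Geiger et al. (2006) and Rauh et al. (2011) prove $V=W$ by showing that supports are facial, taking logarithms on the support, and constructing an approximating curve. Our proof of $V=W$ needs none of these steps. We borrow the last two only to match definition (2) in Theorem 3.4 **iii**.

- **The Lipschitz bound.** For $A$ of full row rank, the derivative of $\xi\mapsto m_\xi$ in the interior of $C$ is $\Delta A^\top(A\Delta A^\top)^{-1}$, where $\Delta=\operatorname{diag}(m_\xi)$. Such matrices are bounded uniformly in $\Delta$ (Stewart, 1989), so the inequality could also be deduced once the homeomorphism is known. Here it comes first and yields the homeomorphism. Straszak and Vishnoi (2019) prove square-root stability estimates with polynomial constants. We make no comparable claim about the size of $\kappa$.

- **Extended families.** Identity (3) is Geyer's description of the completion by generalized affine functions (see Eck and Geyer, 2021), and maximizing over pointwise limits is part of that approach. Identity (4) is standard in the theory of information projections (Csiszár and Matúš, 2003). The proof of Theorem 4.1 combines these ideas with the domination bound obtained from Dickson's lemma.

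## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bihan, F. (2026). Topological degree of sparse polynomial maps. arXiv:2610.29808, Proposition 1.2.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society B 25*, 220–233.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Csiszár, I. and F. Matúš (2003). Information projections revisited. *IEEE Transactions on Information Theory 49*, 1474–1490.

Dickson, L. E. (1913). Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics 35*, 413–422.

Eck, D. J. and C. J. Geyer (2021). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. *Electronic Journal of Statistics 15*. arXiv:1803.11240.

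Fienberg, S. E. and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. *The Annals of Statistics 40*, 996–1023.

Geiger, D., C. Meek, and B. Sturmfels (2006). On the toric algebra of graphical models. *The Annals of Statistics 34*, 1463–1492.

Haberman, S. J. (1974). *The Analysis of Frequency Data*. University of Chicago Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards 49*, 263–265.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Müller, S., J. Hofbauer, and G. Regensburger (2019). On the bijectivity of families of exponential/generalized polynomial maps. *SIAM Journal on Applied Algebra and Geometry 3*. arXiv:1804.01851.

Müller, S. and G. Regensburger (2012). Generalized mass action systems: complex balancing equilibria and sign vectors of the stoichiometric and kinetic-order subspaces. *SIAM Journal on Applied Mathematics 72*, 1926–1947.

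Pachter, L. and B. Sturmfels (Eds.) (2005). *Algebraic Statistics for Computational Biology*. Cambridge University Press.

Pir, A. F. and F. Sottile (2022). Irrational toric varieties and secondary polytopes. *Discrete & Computational Geometry 67*. arXiv:1807.05919.

Rauh, J., T. Kahle, and N. Ay (2011). Support sets in exponential families and oriented matroid theory. *International Journal of Approximate Reasoning 52*. arXiv:0906.5462.

Rinaldo, A. (2006). On maximum likelihood estimation in log-linear models. Technical Report 833, Department of Statistics, Carnegie Mellon University.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications 112*, 189–193.

Straszak, D. and N. K. Vishnoi (2019). Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036.
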